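# Phantom Factors: Random Outliers of the Normal-Scores Matrix in Nonparanormal Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p/n\to\gamma$ and the latent correlation matrix is bounded in norm, the normal-scores matrix of Gaussian-copula data has the same first-order spectrum as the latent sample correlation matrix. We show that a single pervasive factor can destroy this equivalence, and we determine what replaces it. In a strict factor model with $r$ pervasive factors, the remaining extreme eigenvalues converge in law, and their limits are given by an explicit random trace-class operator. If the limiting loadings take more than $r$ nonzero values up to sign, the $(r+1)$-th eigenvalue has a random limit, with an atom at the Marčenko–Pastur edge and unbounded support. The randomness comes from the sample skewness, kurtosis and higher Hermite moments of the factors. For equicorrelated data with $p>n$, ranking produces an infinite sequence of phase transitions below the bulk, with closed-form thresholds and locations. The latent Gaussian data show none of these outliers. Finally, regressing the scores on polynomials of their leading principal components restores a Wishart matrix in operator norm.

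## 1 Introduction

Eigenvalues that leave the bulk of a large correlation matrix are commonly read as signal. This reading underlies the filtering of financial correlation matrices (Laloux et al., 1999) and several estimators of the number of factors (Onatski, 2010; Fan, Guo and Zheng, 2022). It is justified by theorems which say that noise produces no eigenvalues away from the Marčenko–Pastur support (Bai and Silverstein, 1998).

When the margins are skewed or heavy-tailed, one may first replace each observation by the normal quantile of its rank. Karamikabir and Arashi (2026) base their shrinkage estimator MENS on the resulting matrix $\widehat S_n$. In the revised version of that paper (2027, Theorem 3.1), they prove under a Gaussian copula that $\widehat S_n$ and the centered covariance matrix of the latent Gaussian sample differ by $o_{\mathbb P}(1)$ in operator norm. Their assumption is that the latent correlation matrix $\Sigma$ has bounded norm. In that setting ranking neither creates nor removes outliers.

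### 1.1 The problem: pervasive factors

A bounded norm excludes the market factor of stock returns, whose eigenvalue is of order $p$ (Chamberlain and Rothschild, 1983). For Gaussian sample covariance matrices such factors leave the rest of the spectrum intact: $r$ eigenvalues diverge and the next one stays at the bulk edge (Cai, Han and Pan, 2020). We ask whether this remains true after ranking. *If the copula is exactly Gaussian and has exactly $r$ factors, can $\widehat S_n$ have more than $r$ outliers?*

One would expect not. The population matrix of the normal scores is $\Sigma$ itself, and the entries of $\widehat S_n$ are within $O_{\mathbb P}(\log n/n)$ of the latent sample correlations (Zhao, 2026). Nevertheless the answer is yes. We call the additional outliers *phantoms*.

### 1.2 Why ranking creates eigenvalues

The following explanation is informal; Theorem 3.4 makes it rigorous. Let $h_k$ be the orthonormal Hermite polynomials. To first order, a normal score differs from the latent value $y_{ij}$ by

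$$
-\sum_{k\ge1}\frac{h_{k-1}(y_{ij})}{\sqrt k}\cdot\frac1n\sum_{l=1}^n h_k(y_{lj}).
$$

Each error is of order $n^{-1/2}$. The term $k=1$ centers the column. Under weak dependence the other terms point in unrelated directions of $\mathbb R^n$ for different columns, so they do not accumulate.

With a common factor $f_i$, every column of $(h_{k-1}(y_{ij}))$ has a component along the same vector $(h_{k-1}(f_i))_i$. The errors then add up to singular values of order $\sqrt p$, which is the scale of the noise. Their size depends on $n^{-1/2}\sum_ih_k(f_i)$, which stays random as $n\to\infty$.

### 1.3 Contributions

First, we expand the score matrix in operator norm for approximate factor models, with a remainder that decays geometrically in the order of the expansion (Theorem 3.4).

Second, for strict factor models we find the joint limit law of the largest non-factor eigenvalues and, when $\gamma>1$, of the smallest nonzero eigenvalues (Theorem 3.6). We also determine exactly how many phantoms can appear above the bulk (Corollary 3.7). When that number is positive, counting the eigenvalues above a fixed threshold is inconsistent for $r$, however high the threshold.

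Third, we give a rank-based correction that removes the phantoms and keeps true weak factors (Theorem 3.8).

### 1.4 Related work and organization

The closest result is the bounded-norm equivalence of Karamikabir and Arashi (2027). Like them, we separate the extreme observations, linearize the remaining scores and use a fourth Schatten norm. The entrywise bound of Zhao (2026) allows pervasive factors, but it yields only $O_{\mathbb P}(\log n)$ in operator norm and cannot resolve eigenvalues of order one.

Mitra and Zhang (2014) bound the spectral error of estimators based on Kendall's and Spearman's coefficients. Qiu, Li and Yao (2023) prove a phase transition with deterministic limits for Spearman's matrix under weak loadings. Zhou and Yin (2026) study the effect of Pearson standardization under diverging spikes.

Spurious factors are known to arise from heavy-tailed radial variables (Hu et al., 2025) and from nonlinear links (McDonald and Ahlawat, 1974). Spikes indexed by polynomial degree occur in feature learning (Moniri et al., 2024), and outliers with random limits occur for non-Hermitian matrices (Tao, 2013). Here the latent data are Gaussian and the population transformation is the identity. The only source of the effect is the sampling error of the empirical margins.

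Section 2 defines the model, the limiting operator and the correction. Section 3 proves the three theorems. Section 4 solves two examples, and Section 5 discusses the scope of the results.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms. For a multi-index, $|\alpha|$ is its degree. The $\ell$-th largest eigenvalue is $\lambda_\ell(\cdot)$, defined by the min–max formula for compact operators. Orders of magnitude of matrices refer to the operator norm. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants $C$ do not depend on $n$.

## 2 The Factor Model and the Phantom Operator

**Definition 2.1.** The data $(X_{ij})\in\mathbb R^{n\times p}$ follow a *nonparanormal factor model* if $X_{ij}$ is a strictly increasing function of $y_{ij}$, the function depending only on $j$, where

$$
y_i=Bf_i+\varepsilon_i,\qquad f_i\sim N(0,I_r),\qquad \varepsilon_i\sim N(0,\Psi).
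$$

All $f_i$ and $\varepsilon_i$ are independent, and $\Sigma=BB^\top+\Psi$ has unit diagonal.

In matrix form, $Y=FB^\top+N$. The rows of $B$ are $b_1,\dots,b_p\in\mathbb R^r$, and $Q=I_p-B(B^\top B)^{-1}B^\top$. With $R_{ij}$ the rank of $X_{ij}$ in its column, put

$$
\widehat Z=\Bigl(\Phi^{-1}\Bigl(\frac{R_{ij}}{n+1}\Bigr)\Bigr),\qquad E=(e_{ij})=\widehat Z-Y,\qquad \widehat S_n=\frac1n\widehat Z^\top\widehat Z .
$$

The eigenvalues of $\widehat S_n$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, extended by zeros. Each column of $\widehat Z$ sums to zero, so $\hat\lambda_n=0$.

### 2.1 Assumptions

- **(A1)** The data follow Definition 2.1 with $r\ge1$ fixed.
- **(A2)** For some $c_0\in(0,1)$, we have $c_0I\preceq\Psi\preceq c_0^{-1}I$ and $B^\top B\succeq c_0\,p\,I_r$.
- **(A3)** $p/n\to\gamma\in(0,\infty)$.
- **(A4)** $\Psi$ is diagonal, $p^{-1}\sum_j\delta_{b_j}$ converges weakly to a law $\mu$, and $\max_j\operatorname{dist}(b_j,\operatorname{supp}\mu)\to0$.

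Theorems 3.4 and 3.8 do not use (A4). Put $\bar\rho=1-c_0$. By (A2), $|b_j|^2\le\bar\rho$ and $|\Sigma_{jj'}|\le\bar\rho$ for $j\ne j'$. We write $\sigma^2=\sigma^2(b)=1-|b|^2$ and $\sigma_j=\sigma(b_j)$.

### 2.2 The bulk

Under (A4), define

$$
\varphi(t)=t+\gamma\int\frac{t\sigma^2}{t-\sigma^2}\,d\mu,\qquad\text{so that}\qquad \varphi'(t)=1-\gamma\int\frac{\sigma^4}{(t-\sigma^2)^2}\,d\mu .
$$

Let $t_+=\inf\{t>\max_{\operatorname{supp}\mu}\sigma^2:\varphi'(t)>0\}$ and $\lambda_+=\lim_{t\downarrow t_+}\varphi(t)$. If $\gamma>1$, let $t_-$ be the negative zero of $\varphi'$ and put $\lambda_-=\varphi(t_-)>0$. Set $\mathcal O=(0,\lambda_-)\cup(\lambda_+,\infty)$, omitting the first interval if $\gamma\le1$.

We use the following published facts. Let $V$ be an $n'\times p$ matrix, with $n-n'$ bounded, whose entries are independent and have law $N(0,\sigma_j^2)$ in column $j$.

- **(F1)** The spectral distribution of $VV^\top/n$ converges to a law whose Stieltjes transform $\underline m$ solves $z=\varphi(-1/\underline m(z))$ (Silverstein, 1995).
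- **(F2)** The support of this law has right endpoint $\lambda_+$ and, if $\gamma>1$, left endpoint $\lambda_-$. For $x\in\mathcal O$, the number $t(x)=-1/\underline m(x)$ is the solution of $\varphi(t)=x$ in $(t_+,\infty)$ when $x>\lambda_+$, and in $(-\infty,t_-)$ when $x<\lambda_-$. It increases with $x$ on each interval (Silverstein and Choi, 1995).
- **(F3)** The largest eigenvalue of $VV^\top/n$ tends to $\lambda_+$ in probability. If $\gamma>1$, the smallest tends to $\lambda_-$ (Bai and Silverstein, 1998, 1999).

### 2.3 The phantom operator

For $\alpha\in\mathbb N_0^r$, let $h_\alpha$ be the product Hermite polynomial on $\mathbb R^r$, and put $\beta_\alpha(b)=(|\alpha|!/\alpha!)^{1/2}\,b^\alpha$. The multinomial theorem and the Hermite addition formula give

$$
\sum_{|\alpha|=k}\beta_\alpha(b)\beta_\alpha(b')=(b^\top b')^k, \tag{1}
$$

$$
h_k(b^\top f+\sigma\zeta)=\sum_{m=0}^k\binom km^{1/2}\sigma^mh_m(\zeta)\sum_{|\alpha|=k-m}\beta_\alpha(b)h_\alpha(f). \tag{2}
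$$

Let $(g_\alpha)_{|\alpha|\ge1}$ be independent standard normal variables. Define the functions of $b$

$$
G_k=\sum_{|\alpha|=k}g_\alpha\beta_\alpha,\qquad q_\alpha=\frac{\beta_\alpha\,G_{|\alpha|+1}}{\sqrt{|\alpha|+1}},\qquad d_k=2\sigma^2-\frac{1-|b|^{2k}}k\in[\sigma^2,2\sigma^2].
$$

For $x\in\mathcal O$ and $t=t(x)$, let $d\mu_x=\gamma\,|t-\sigma^2|^{-1}d\mu$. Let $\Pi_x$ be the projection in $L^2(\mu_x)$ onto the orthogonal complement of the linear functions $b\mapsto a^\top b$.

**Definition 2.2.** The *phantom operator* acts on $\ell^2(\{\alpha:|\alpha|\ge2\})$ and is $T(x)=\operatorname{sgn}(t)\,(A(x)-D(x))$, where

$$
A_{\alpha\alpha'}(x)=\int\Pi_xq_\alpha\,\Pi_xq_{\alpha'}\,d\mu_x,\qquad D_{\alpha\alpha'}(x)=\mathbf 1\{|\alpha|=|\alpha'|\}\int d_{|\alpha|+1}\,\beta_\alpha\beta_{\alpha'}\,d\mu_x .
$$

The *phantom locations* are

$$
\Lambda_\ell^+=\sup\{x>\lambda_+:\lambda_\ell(T(x))>1\},\qquad \Lambda_\ell^-=\inf\{0<x<\lambda_-:\lambda_\ell(T(x))>1\},
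$$

with $\Lambda^\pm_\ell=\lambda_\pm$ if the set is empty.

Both $A$ and $D$ are positive semidefinite, and only $A$ is random. With $\rho_*=\max_{\operatorname{supp}\mu}|b|^2<1$, identity (1) and the Cauchy–Schwarz inequality give

$$
\operatorname{tr}A(x)\le\mu_x(\mathbb R^r)\sum_{k\ge3}\frac{\rho_*^{2k-1}}k\sum_{|\alpha|=k}g_\alpha^2,\qquad \operatorname{tr}D(x)\le2\mu_x(\mathbb R^r)\sum_{k\ge3}\rho_*^{k-1}. \tag{3}
$$

Thus $T(x)$ is almost surely of trace class. Since $\mu_x(\mathbb R^r)\to0$ as $x\to\infty$, each $\Lambda_\ell^+$ is finite.

### 2.4 The cleaned matrix

Given $r$ and a degree $K\ge1$, proceed as follows.

1. Compute the $n\times r$ matrix of leading left singular vectors of $\widehat Z$.
2. Evaluate all polynomials of degree at most $K$ at its rows. Let $\widehat P_K$ be the projection onto the resulting subspace of $\mathbb R^n$.
3. Return $\widetilde S_K=n^{-1}\widehat Z^\top(I-\widehat P_K)\widehat Z$.

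This uses only the ranks. For $K=1$ it is the ordinary removal of $r$ principal components.

## 3 Theoretical Results

We prove three lemmas and then the three theorems. Throughout, put

$$
u_\alpha=n^{-1/2}\bigl(h_\alpha(f_i)\bigr)_{i\le n},\qquad \eta_{kj}=n^{-1/2}\sum_{i=1}^nh_k(y_{ij}).
$$

Let $P_K$ be the projection onto $\operatorname{span}\{u_\alpha:|\alpha|\le K\}$. By the law of large numbers, any fixed finite family of the $u_\alpha$ is asymptotically orthonormal.

### 3.1 Required lemmas

The first lemma bounds the error of a single score. Put $\omega(y)=\Phi(-|y|)^{-1/2}$.

**Lemma 3.1.** *For $i\ne i'$, we have $\mathbb E[e_{ij}^4\mid y_i,y_{i'}]^{1/4}\le Cn^{-1/2}\omega(y_{ij})$.*

*Proof.* Work conditionally on the two rows. Put $u=\Phi(y_{ij})$ and $\hat u=R_{ij}/(n+1)$. The inequalities $(\Phi^{-1})'(s)\le C/\{s(1-s)\}$ and $|\log s-\log s'|\le|s-s'|/\sqrt{ss'}$ give

$$
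|e_{ij}|\le C\frac{|\hat u-u|}{\sqrt{u\hat u}}+C\frac{|\hat u-u|}{\sqrt{(1-u)(1-\hat u)}} .
$$

The rank $R_{ij}$ equals $1$ or $2$ plus a variable $S\sim\operatorname{Bin}(n-2,u)$. Rosenthal's inequality gives $\|\hat u-u\|_{L^8}\le Cn^{-1}(1+nu)^{1/2}$.

Also $\mathbb E\prod_{m=1}^4(S+m)^{-1}\le\{(n-1)u\}^{-4}$, so $\mathbb E(1+S)^{-4}\le C(1+nu)^{-4}$. Hence $\|\hat u^{-1/2}\|_{L^8}\le Cn^{1/2}(1+nu)^{-1/2}$.

By Hölder's inequality, the first term has $L^4$ norm at most $C(nu)^{-1/2}$. By symmetry, the second has norm at most $C\{n(1-u)\}^{-1/2}$. ∎

The extreme observations cannot be discarded in Frobenius norm, because the squared error of a column is of order $\log\log n$ (Zhao, 2026). The second lemma discards them in operator norm.

**Lemma 3.2.** *Assume (A1)–(A3), and let $E^{>L}=(e_{ij}\mathbf 1\{|y_{ij}|>L\})$. For every $\epsilon>0$,*

$$
\lim_{L\to\infty}\limsup_{n}\mathbb P\bigl(\|E^{>L}\|>\epsilon\sqrt n\bigr)=0 .
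$$

*Proof.* With probability tending to one, $E^{>L}$ equals $\tilde E=(e_{ij}\mathbf 1\{L<|y_{ij}|\le\log n\})$. The entries of $\tilde E$ are bounded by $C\log n$. Put

$$
a_j=\mathbf 1\{|y_{1j}|>L\}\min\{\log n,\;n^{-1/2}\omega(y_{1j})\}.
$$

We have $\|\tilde E\|^4\le\|\tilde E^\top\tilde E\|_F^2=\sum_{i,i',j,j'}\tilde e_{ij}\tilde e_{ij'}\tilde e_{i'j}\tilde e_{i'j'}$. Condition each term on rows $i$ and $i'$, and apply Hölder's inequality and Lemma 3.1. This gives

$$
\mathbb E\|\tilde E\|^4\le C\sum_{j,j'}\bigl\{n^2(\mathbb E\,a_ja_{j'})^2+n\,\mathbb E\,a_j^2a_{j'}^2\bigr\}. \tag{4}
$$

Let $j\ne j'$. The density of $(y_{1j},y_{1j'})$ at $(s,s')$ is at most $C\exp\{-(s^2+s'^2)/(2+2\bar\rho)\}$, and $\omega(s)^2\le C(1+|s|)e^{s^2/2}$. Choose $\delta\in(0,1)$ with $(1+\delta)(1+\bar\rho)<2$. Then $\mathbb E\{\omega(y_{1j})\omega(y_{1j'})\}^{1+\delta}\le C$, and therefore

$$
\mathbb E\,a_ja_{j'}\le Cn^{-1}\Phi(-L)^{\delta/(1+\delta)},\qquad \mathbb E\,a_j^2a_{j'}^2\le Cn^{-1-\delta}\log^2n .
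$$

For $j=j'$, the finiteness of $\mathbb E\,\omega(y_{1j})^{3/2}$ gives $\mathbb E\,a_j^2+\mathbb E\,a_j^4\le Cn^{-3/4}\log^3n$.

So the right side of (4) is at most $Cn^2\Phi(-L)^{2\delta/(1+\delta)}+o(n^2)$, with $C$ independent of $L$. Markov's inequality completes the proof. ∎

The third lemma concerns quadratic forms of a resolvent. For a vector independent of the matrix, results of this kind are classical (Bai, Miao and Pan, 2007). We need a vector whose coordinates depend nonlinearly on the columns. For $V$ as in Section 2.2, with columns $v_j$, put

$$
\Gamma(z)=I_p+n^{-1}V^\top(z-VV^\top/n)^{-1}V=z\,(z-V^\top V/n)^{-1}.
$$

**Lemma 3.3.** *Assume (A2)–(A4). Let the pairs $(v_j,a_j)\in\mathbb R^{n'}\times\mathbb R$ be independent over $j$, with $\mathbb E[a_jv_j]=0$ and $\mathbb E\,a_j^4\le C$. For $x\in\mathcal O$ and $t=t(x)$,*

$$
\frac1n a^\top\Gamma(x)a-\frac1n\sum_{j=1}^p\frac t{t-\sigma_j^2}\,\mathbb E\,a_j^2\ \xrightarrow{\ \mathbb P\ }\ 0 .
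$$

*Proof.* First fix $z$ with $\Im z>0$. A superscript $(j)$ means that column or coordinate $j$ is deleted. Put

$$
\mathcal R_j=(z-V^{(j)}V^{(j)\top}/n)^{-1},\qquad s_j=n^{-1}v_j^\top\mathcal R_jV^{(j)}a^{(j)}.
$$

Block inversion gives

$$
\Gamma_{jj}=\frac1{1-v_j^\top\mathcal R_jv_j/n},\qquad(\Gamma a)_j=\Gamma_{jj}(a_j+s_j),
$$

$$
a^\top\Gamma a-a^{(j)\top}\Gamma^{(j)}a^{(j)}=\Gamma_{jj}(a_j+s_j)^2 .
$$

We have $|\Gamma_{jj}|\le|z|/\Im z$. The singular value decomposition shows that $\|\mathcal R_jV^{(j)}\|\le C\sqrt n$. Since $v_j$ is Gaussian and independent of the other pairs, $\mathbb E|s_j|^4\le Cn^{-2}\mathbb E|a|^4\le C$. The last identity and the Efron–Stein inequality now give $\operatorname{Var}(n^{-1}a^\top\Gamma a)\le C/n$.

For the mean, note that $v_j^\top\mathcal R_jv_j/n$ has conditional mean $\sigma_j^2\operatorname{tr}\mathcal R_j/n$ and conditional variance $O(1/n)$. Deleting a column changes the trace of the resolvent by at most $1/\Im z$. So (F1) gives $v_j^\top\mathcal R_jv_j/n+\sigma_j^2\underline m(z)\to0$ in $L^2$, uniformly in $j$.

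Both $\Gamma_{jj}$ and $(1+\sigma_j^2\underline m(z))^{-1}$ are bounded, so their difference also tends to zero in $L^2$, uniformly in $j$. Moreover $\mathbb E[a_js_j]=0$, because $\mathbb E[a_jv_j]=0$. Hence

$$
\frac1n\mathbb E\,a^\top\Gamma a=\frac1n\sum_j\mathbb E\bigl[\Gamma_{jj}a_j(a_j+s_j)\bigr]=\frac1n\sum_j\frac{\mathbb E\,a_j^2}{1+\sigma_j^2\underline m(z)}+o(1).
$$

Finally take $z=x+\mathrm ih$. By (F3), $\|\Gamma(z)-\Gamma(x)\|\le Ch$ with probability tending to one. By (F2) and (A4), $t$ stays away from all $\sigma_j^2$ for large $n$. Thus $(1+\sigma_j^2\underline m(z))^{-1}=t/(t-\sigma_j^2)+O(h)$ uniformly in $j$. Let $h\downarrow0$. ∎

### 3.2 Theorem 1: the low-rank expansion of the scores

Define $m_\alpha\in\mathbb R^p$ and the matrix $M_K$ by

$$
m_{\alpha j}=\frac{\beta_\alpha(b_j)\,\eta_{|\alpha|+1,j}}{\sqrt{|\alpha|+1}},\qquad M_K=-\sum_{|\alpha|\le K}u_\alpha m_\alpha^\top .
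$$

**Theorem 3.4 (Expansion).** *Under (A1)–(A3), for every $K\ge0$ and $\epsilon>0$,*

$$
\limsup_n\mathbb P\bigl(\|\widehat Z-Y-M_K\|>\epsilon\sqrt n\bigr)\le\frac\gamma{\epsilon^2}\sum_{a>K}\frac{\bar\rho^{\,a}}{a+1}. \tag{5}
$$

*In particular, $\|E\|=O_{\mathbb P}(\sqrt n)$.*

*Proof.* **Stage A: linearization.** Let $\kappa(s,s')$ have polynomial growth and Gaussian mean zero in $s'$ for every $s$. Define the matrix $U(\kappa)$ by $U(\kappa)_{ij}=n^{-1}\sum_l\kappa(y_{ij},y_{lj})$. Given $y_{ij}$, the terms with $l\ne i$ are independent and centered. Therefore

$$
n^{-1}\mathbb E\|U(\kappa)\|_F^2\to\gamma\|\kappa\|_2^2, \tag{6}
$$

where $\|\cdot\|_2$ is the Gaussian $L^2$ norm on $\mathbb R^2$. We apply this to the bounded kernel

$$
\psi_L(s,s')=\mathbf 1\{|s|\le L\}\,\frac{\mathbf 1\{s'\le s\}-\Phi(s)}{\phi(s)} .
$$

By the delta method, $\sqrt n\,\{e_{ij}\mathbf 1\{|y_{ij}|\le L\}-U(\psi_L)_{ij}\}\to0$ in probability. Its fourth moment is bounded by Lemma 3.1 and the boundedness of $\psi_L$, so it tends to zero in $L^2$. Its law does not depend on $(i,j)$. Hence

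$$
\|E-E^{>L}-U(\psi_L)\|_F=o_{\mathbb P}(\sqrt n). \tag{7}
$$

Since $\int_{-\infty}^sh_k\phi=-k^{-1/2}h_{k-1}(s)\phi(s)$, the Hermite coefficients of $\psi_L$ are

$$
c^L_{ak}=-k^{-1/2}\int_{-L}^Lh_ah_{k-1}\phi,\qquad a\ge0,\ k\ge1 .
$$

Put $c^\infty_{ak}=-k^{-1/2}\mathbf 1\{a=k-1\}$. This array is not square summable, so we use the weaker norm $\|c\|_*^2=\sum_{a,k}\bar\rho^{\,a}c_{ak}^2$. Bessel's inequality and dominated convergence give

$$
\|c^L-c^\infty\|_*^2\le\sum_a\bar\rho^{\,a}\int_{|s|>L}h_a^2\phi\ \longrightarrow\ 0\qquad(L\to\infty). \tag{8}
$$

**Stage B: conditioning on the factors.** For a finitely supported array $c$, let $\kappa_c(s,s')=\sum c_{ak}h_a(s)h_k(s')$. Then $U(\kappa_c)_{ij}=n^{-1/2}\sum c_{ak}h_a(y_{ij})\eta_{kj}$. Let $\bar U(c)$ be the same expression with $h_a(y_{ij})$ replaced by

$$
\bar h_{a,ij}=\mathbb E[h_a(y_{ij})\mid f_i]=\sum_{|\alpha|=a}\beta_\alpha(b_j)h_\alpha(f_i).
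$$

The last equality follows from (2).

The matrix $H_a=(h_a(y_{ij})-\bar h_{a,ij})$ has independent centered rows. Their covariances are $\Sigma_{jj'}^a-(b_j^\top b_{j'})^a$, which are at most $a|\Psi_{jj'}|$ in absolute value. Thus

$$
\mathbb E\|H_a^\top H_a\|_F^2\le Cnp^2+n^2a^2\|\Psi\|_F^2=O(n^3),
$$

and $\|H_a\|=O_{\mathbb P}(n^{3/4})$. The $\eta_{kj}$ have bounded eighth moments, so $\max_j|\eta_{kj}|=O_{\mathbb P}(n^{1/8})$. It follows that

$$
U(\kappa_c)-\bar U(c)=n^{-1/2}\sum c_{ak}H_a\operatorname{diag}(\eta_{k1},\dots,\eta_{kp})=O_{\mathbb P}(n^{3/8}). \tag{9}
$$

Moreover $\mathbb E\,\bar h_{a,ij}\bar h_{a',ij}=\delta_{aa'}|b_j|^{2a}$. The computation behind (6), now conditional on row $i$, gives

$$
\limsup_nn^{-1}\mathbb E\|\bar U(c)\|_F^2\le\gamma\|c\|_*^2. \tag{10}
$$

**Stage C: assembly.** Let $c^{(K)}$ be the restriction of $c^\infty$ to $a\le K$, so that $M_K=\bar U(c^{(K)})$. For each $L$, choose a finitely supported $c$ with $\|\psi_L-\kappa_c\|_2\le1/L$. Then

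$$
\begin{aligned}
E-M_K={}&E^{>L}+\{E-E^{>L}-U(\psi_L)\}+U(\psi_L-\kappa_c)\\
&+\{U(\kappa_c)-\bar U(c)\}+\bar U(c-c^{(K)}).
\end{aligned}
$$

Divide by $\sqrt n$, let $n\to\infty$, and then let $L\to\infty$. The first four terms vanish in probability by Lemma 3.2, (7), (6) and (9). By (8),

$$
\|c-c^{(K)}\|_*^2\to\|c^\infty-c^{(K)}\|_*^2=\sum_{a>K}\frac{\bar\rho^{\,a}}{a+1}.
$$

Markov's inequality and (10) prove (5). The last assertion follows from the case $K=0$, since $\mathbb E\|M_0\|^2=p$. ∎

This proof does not use the lower bound on $B^\top B$. For $B=0$, every $M_K$ merely centers the columns, and we recover the bounded-norm equivalence of Karamikabir and Arashi (2027).

Next we remove the $r$ diverging singular values. Let $\widehat P$ be the projection onto the $r$ leading left singular vectors of $\widehat Z$.

**Corollary 3.5 (Deflation).** *Under (A1)–(A3), we have $\|\widehat P-(P_1-P_0)\|=O_{\mathbb P}(n^{-1/2})$ and*

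$$
(I-\widehat P)\widehat Z=(I-P_1)(N+E)Q+O_{\mathbb P}(1).
$$

*Proof.* The columns of $\widehat Z$ are centered, so

$$
\widehat Z=(I-P_0)FB^\top+(I-P_0)(N+E).
$$

The first summand has $r$ nonzero singular values, all of exact order $n$. Its left and right singular projections are $P_1-P_0$ and $I-Q$. The second summand is $O_{\mathbb P}(\sqrt n)$. By Wedin's (1972) theorem, $\widehat P$ and its right counterpart $\widehat P'$ are within $O_{\mathbb P}(n^{-1/2})$ of these projections.

Now $(I-\widehat P)\widehat Z=(I-\widehat P)\widehat Z(I-\widehat P')$. The first summand contributes $O_{\mathbb P}(n^{-1/2}\cdot n\cdot n^{-1/2})$. The second contributes $(I-P_1)(N+E)Q+O_{\mathbb P}(1)$. ∎

### 3.3 Theorem 2: the limit law of the extreme eigenvalues

**Theorem 3.6 (Phantom outliers).** *Under (A1)–(A4), for every fixed $m$,*

$$
(\hat\lambda_{r+1},\dots,\hat\lambda_{r+m})\ \xrightarrow{\ d\ }\ (\Lambda_1^+,\dots,\Lambda_m^+).
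$$

*If $\gamma>1$, then jointly with this,*

$$
(\hat\lambda_{n-1},\dots,\hat\lambda_{n-m})\ \xrightarrow{\ d\ }\ (\Lambda_1^-,\dots,\Lambda_m^-).
$$

*For the sample correlation matrix of the latent data $Y$, the same eigenvalues converge in probability to $\lambda_+$ and $\lambda_-$, respectively.*

*Proof.* Put $g^{(n)}_\alpha=n^{-1/2}\sum_ih_\alpha(f_i)$ for $|\alpha|\ge1$. These variables converge jointly in law to $(g_\alpha)$. By Skorokhod's theorem, we may construct the factors for all $n$ on one space so that $g_\alpha^{(n)}\to g_\alpha$ almost surely for every $\alpha$. We take the noise independent of all these variables and prove convergence in probability. Expanding $h_\alpha h_{\alpha'}$ in Hermite polynomials shows that $u_\alpha^\top u_{\alpha'}\to\delta_{\alpha\alpha'}$ almost surely.

Fix $K$ so large that there are at least $m$ indices with $2\le|\alpha|\le K$. Let $T_K$, $A_K$ and $D_K$ be the restrictions to these indices, and define $\Lambda^\pm_{\ell,K}$ from $T_K$ as in Definition 2.2.

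**Stage A: a Gaussian matrix with finitely many extra rows.** Apply the Gram–Schmidt process to $(u_\alpha)_{|\alpha|\le K}$ in order of degree. This gives orthonormal vectors $\tilde u_\alpha$ with $|\tilde u_\alpha-u_\alpha|\to0$. Let the columns of $O$ be an orthonormal basis of the range of $I-P_K$, chosen as a function of $F$. Put $V=O^\top N$, and let $W$ have the rows

$$
\tilde u_\alpha^\top N-m_\alpha^\top,\qquad 2\le|\alpha|\le K .
$$

Since $|m_\alpha|=O_{\mathbb P}(\sqrt n)$, the matrix $(I-P_1)(N+M_K)$, written in this basis of the range of $I-P_1$, is $\binom WV+o_{\mathbb P}(\sqrt n)$. Define the matrix of order $n-r-1$

$$
\mathcal G=\frac1n\binom WV Q\binom WV^{\!\top}.
$$

Corollary 3.5 and Weyl's inequality for singular values give

$$
\max_{j\le n-r-1}\bigl|\hat\lambda_{r+j}^{1/2}-\lambda_j(\mathcal G)^{1/2}\bigr|\le n^{-1/2}\|E-M_K\|+o_{\mathbb P}(1). \tag{11}
$$

**Stage B: moments of the extra rows.** In Stages B to D we condition on the factors and on $(g_\alpha)$. Then $V$ is as in Section 2.2, and the pairs of columns $(v_j,w_j)$ of $V$ and $W$ are independent over $j$.

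Write $\varepsilon_{ij}=\sigma_j\zeta_{ij}$ and $\xi_{\alpha aj}=\sum_iu_{\alpha i}h_a(\zeta_{ij})$. By (2), for $1\le k\le K+1$,

$$
\eta_{kj}=\sum_{|\alpha|=k}\beta_\alpha(b_j)g^{(n)}_\alpha+\sum_{a=1}^k\binom ka^{1/2}\sigma_j^a\sum_{|\alpha|=k-a}\beta_\alpha(b_j)\,\xi_{\alpha aj}.
$$

The $\xi_{\alpha aj}$ are centered and have bounded fourth moments. Their covariances are $\delta_{aa'}u_\alpha^\top u_{\alpha'}\to\delta_{aa'}\delta_{\alpha\alpha'}$. Hence, uniformly in $j$,

$$
\mathbb E\,\eta_{kj}=G_k(b_j)+o(1),\qquad\operatorname{Cov}(\eta_{kj},\eta_{k'j})=\delta_{kk'}(1-|b_j|^{2k})+o(1),
$$

$$
\operatorname{Cov}\bigl((\tilde u_\alpha^\top N)_j,\eta_{kj}\bigr)=\mathbf 1\{k=|\alpha|+1\}\,\sqrt k\,\sigma_j^2\beta_\alpha(b_j)+o(1).
$$

With $q=(q_\alpha)_{2\le|\alpha|\le K}$, it follows that $\mathbb E\,w_j=-q(b_j)+o(1)$ and $\operatorname{Cov}(w_j)=\Omega(b_j)+o(1)$, where

$$
\Omega_{\alpha\alpha'}=\sigma^2\delta_{\alpha\alpha'}-\mathbf 1\{|\alpha|=|\alpha'|\}\,d_{|\alpha|+1}\beta_\alpha\beta_{\alpha'} .
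$$

As a limit of covariance matrices, $\Omega$ is positive semidefinite on $\operatorname{supp}\mu$.

The vectors $v_j$ and $w_j$ are dependent, but they are exactly uncorrelated. Indeed $O^\top\tilde u_\alpha=0$, and $\mathbb E[\xi_{\alpha aj}v_j]=\mathbf 1\{a=1\}\,\sigma_jO^\top u_\alpha=0$ for $|\alpha|\le K$. So Lemma 3.3 applies to every fixed linear combination of the rows of $B^\top$ and $W$. By polarization, for $x\in\mathcal O$,

$$
\frac1n\binom{B^\top}W\Gamma(x)\binom{B^\top}W^{\!\top}\ \xrightarrow{\ \mathbb P\ }\ \gamma\int\frac t{t-\sigma^2}\begin{pmatrix}bb^\top&-bq^\top\\-qb^\top&qq^\top+\Omega\end{pmatrix}d\mu . \tag{12}
$$

**Stage C: counting eigenvalues.** On both intervals of $\mathcal O$, the measure $\gamma t(t-\sigma^2)^{-1}d\mu$ equals $|t|\,d\mu_x$. So the upper left block of the limit in (12) is positive definite. Using $\varphi(t)=x$, the Schur complement of that block, minus $xI$, is

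$$
J_K(x)=|t|\,(A_K-D_K)-tI=t\,(T_K(x)-I).
$$

Now consider the symmetric matrix

$$
\frac1n\begin{pmatrix}B^\top\\W\\V\end{pmatrix}\begin{pmatrix}B^\top\\W\\V\end{pmatrix}^{\!\top}-x\operatorname{diag}(0_r,I,I).
$$

We compute its inertia, that is, its numbers of positive, negative and zero eigenvalues, in two ways. Eliminating the positive definite block $B^\top B/n$ leaves $\mathcal G-x$. Eliminating $VV^\top/n-x$ instead leaves the left side of (12) minus $x\operatorname{diag}(0_r,I)$. Eliminating the first $r$ coordinates of the latter leaves a matrix $\widehat J(x)$ that tends to $J_K(x)$ in probability.

Inertia is additive over Schur complements. So, with probability tending to one,

$$
\operatorname{In}(\mathcal G-x)=\operatorname{In}(VV^\top/n-x)+\operatorname{In}\widehat J(x). \tag{13}
$$

By (F3), $VV^\top/n-x$ is negative definite for $x>\lambda_+$ and positive definite for $x<\lambda_-$. Therefore the number of eigenvalues of $\mathcal G$ beyond $x$, on the side away from the bulk, equals the number of positive eigenvalues of $\operatorname{sgn}(t)\widehat J(x)$.

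**Stage D: locating eigenvalues.** The variational formula for a Schur complement reads

$$
w^\top J_K(x)w=-x|w|^2+\min_{a\in\mathbb R^r}\gamma\int\frac t{t-\sigma^2}\bigl\{(w^\top q-a^\top b)^2+w^\top\Omega w\bigr\}\,d\mu .
$$

The weight $t/(t-\sigma^2)$ decreases with $x$ on each interval of $\mathcal O$, and the bracket is nonnegative. Hence $J_K(x')\preceq J_K(x)-(x'-x)I$ for $x<x'$ in the same interval. It follows that

$$
\Delta_{\ell,K}(x)=\lambda_\ell\bigl(\operatorname{sgn}(t)J_K(x)\bigr)=|t|\,\{\lambda_\ell(T_K(x))-1\}
$$

decreases strictly as $x$ moves away from the bulk. It is therefore positive strictly between the edge and $\Lambda^\pm_{\ell,K}$, and negative beyond $\Lambda^\pm_{\ell,K}$.

The spectral distribution of $\mathcal G$ has the limit in (F1), since $\mathcal G$ arises from $VV^\top/n$ by modifications of bounded rank. So its extreme eigenvalues cannot stay inside the edges. Together with Stage C, this shows that the $\ell$-th largest eigenvalue of $\mathcal G$ tends to $\Lambda^+_{\ell,K}$ in probability. For $\gamma>1$, the $\ell$-th smallest tends to $\Lambda^-_{\ell,K}$.

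**Stage E: removing the truncation.** By the min–max formula, $\lambda_\ell(T_K(x))\uparrow\lambda_\ell(T(x))$ for every $x$. The sets defining $\Lambda^\pm_{\ell,K}$ thus increase to those defining $\Lambda^\pm_\ell$, and $\Lambda^\pm_{\ell,K}\to\Lambda^\pm_\ell$ almost surely. Combine this with (11) and (5), letting $n\to\infty$ and then $K\to\infty$. This proves the claims about $\widehat S_n$.

For the centered latent data $(I-P_0)Y$, repeat the argument with $E=0$ and $K=1$. There are no rows $W$, so (13) shows that there are no outliers. Standardizing the columns multiplies each eigenvalue by $1+o_{\mathbb P}(1)$. ∎

For $r=1$, the variables $g_3$ and $g_4$ in this proof are the limits of $\sqrt{n/6}$ times the sample skewness of the factor and $\sqrt{n/24}$ times its sample excess kurtosis. The phantom locations are thus determined by the chance departures from normality of a Gaussian sample.

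Let $s\in\{r,r+1,\dots,\infty\}$ be the number of pairs $\{b,-b\}$, with $b\neq0$, that meet $\operatorname{supp}\mu$.

**Corollary 3.7 (Number of phantom factors).** *Assume (A1)–(A4).*

1. *If $\ell>s-r$, then $\Lambda^+_\ell=\lambda_+$ almost surely.*
2. *If $\ell\le s-r$, then $\mathbb P(\Lambda_\ell^+>x)>0$ for every real $x$.*
3. *We have $\Lambda_1^+=\lambda_+$ on the following event, which has positive probability:*

$$
\sqrt\gamma\,\sum_{k\ge3}\frac{\rho_*^{2k-1}}k\sum_{|\alpha|=k}g_\alpha^2\le1-\rho_* . \tag{14}
$$

*In particular, the limit of $\hat\lambda_{r+1}$ is nondegenerate if and only if $s>r$.*

*Proof.* (1) Each $q_\alpha$ is an odd polynomial. The odd functions in $L^2(\mu_x)$ form a space of dimension $s$, which contains the $r$-dimensional space of linear functions. So $A(x)$ has rank at most $s-r$. The claim follows because $T(x)\preceq A(x)$ for $x>\lambda_+$.

(2) Fix $x>\lambda_+$ and put $K=\ell+r+1$. Choose $\ell+r$ nonzero support points that are distinct up to sign. Choose $w\in\mathbb R^r$ so that $(w^\top b)^2$ takes distinct nonzero values at these points.

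Consider the particular values $g_\alpha=\beta_\alpha(w)$ for $3\le|\alpha|\le K+1$. By (1), they give $G_k=(w^\top b)^k$ and

$$
\sum_{|\alpha|=k-1}\beta_\alpha(w)\,q_\alpha=k^{-1/2}(w^\top b)^{2k-1},\qquad k=3,\dots,K+1 .
$$

These $\ell+r$ continuous functions are linearly independent on $\operatorname{supp}\mu$, by the Vandermonde determinant. Hence $A_K(x)$ has rank at least $\ell$.

Scaling the $g_\alpha$ scales $A_K$ quadratically and leaves $D_K$ unchanged. So $\lambda_\ell(T_K(x))>1$ on a nonempty open set of values of finitely many $g_\alpha$. That set has positive probability, and $\Lambda_\ell^+\ge x$ on it. Since $x$ was arbitrary, the claim follows.

(3) For $x>\lambda_+$, the inequality $\varphi'(t)>0$ and the Cauchy–Schwarz inequality give $\mu_x(\mathbb R^r)\le\sqrt\gamma/(1-\rho_*)$. On the event (14), the bound (3) then gives $\operatorname{tr}A(x)\le1$ for all such $x$. The event has positive probability because the terms of the series are independent, each can be arbitrarily small, and the mean of the tail tends to zero. ∎

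When $s>r$, the estimator $\#\{j:\hat\lambda_j>x\}$ therefore exceeds $r$ with nonvanishing probability for every fixed $x$. Applied to the latent data, the same estimator is consistent for every $x>\lambda_+$. Thresholds with $x_n\to\infty$ and $x_n=o(p)$ remain consistent for $r$, but they cannot detect weak factors.

### 3.4 Theorem 3: removing the phantoms

Put $S_K^*=n^{-1}QY^\top(I-P_K)YQ$. The matrix $YQ=NQ$ is independent of $F$. So $nS^*_K$ is exactly Wishart, with $n-\binom{K+r}r$ degrees of freedom and scale matrix $Q\Sigma Q$.

**Theorem 3.8 (Wishart approximation).** *Under (A1)–(A3), there is a constant $C=C(c_0,\gamma)$ such that, for all $K\ge1$ and $\epsilon\in(0,1)$,*

$$
\limsup_n\mathbb P\bigl(\|\widetilde S_K-S_K^*\|>\epsilon\bigr)\le C\epsilon^{-2}\bar\rho^{\,K}.
$$

*Consequently $\|\widetilde S_{K_n}-S^*_{K_n}\|\to0$ in probability if $K_n\to\infty$ slowly enough. Moreover,*

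$$
\max_{j\le p-r}|\lambda_j(Q\Sigma Q)-\lambda_{r+j}(\Sigma)|=O(1/p).
$$

*Proof.* Put $\widehat F=\widehat PF$. By Corollary 3.5,

$$
F-\widehat F=P_0F+(P_1-P_0-\widehat P)F=O_{\mathbb P}(1).
$$

With probability tending to one, the columns of $\widehat F$ are thus a basis of the range of $\widehat P$. The range of $\widehat P_K$ is then spanned by the vectors $\hat u_\alpha=n^{-1/2}(h_\alpha(\hat f_i))_i$ with $|\alpha|\le K$.

The rows of $F$ and $\widehat F$ are uniformly $O_{\mathbb P}(\sqrt{\log n})$. The mean value theorem gives $|\hat u_\alpha-u_\alpha|=O_{\mathbb P}(n^{-1/2}\log^{K/2}n)$, and so $\|\widehat P_K-P_K\|\to0$ in probability.

Using $\widehat P_K\widehat P=\widehat P$, Corollary 3.5 and $(I-P_K)M_K=0$, we obtain

$$
(I-\widehat P_K)\widehat Z=(I-P_K)NQ+(I-P_K)(E-M_K)Q+o_{\mathbb P}(\sqrt n).
$$

With probability tending to one, $\|N\|\le C\sqrt n$. Taking Gram matrices and applying (5) gives the first claim. A diagonal argument gives the second.

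For the last claim, repeat the proof of Corollary 3.5 for $\Sigma=BB^\top+\Psi$. The projections now differ by $O(1/p)$. So $\Sigma$ with its $r$ leading components removed is $Q\Psi Q+O(1/p)$, and $Q\Psi Q=Q\Sigma Q$. ∎

All non-pervasive population eigenvalues therefore survive the cleaning. A weak factor contained in $\Psi$ has the same detection threshold and outlier location in $\widetilde S_{K_n}$ as in a Gaussian sample (Baik, Ben Arous and Péché, 2005; Paul, 2007).

## 4 Two Explicit Examples

The first example isolates the deterministic part $D$ of the phantom operator. The second isolates the random part $A$.

### 4.1 Equicorrelation: phase transitions below the bulk

Let $\Sigma=\rho\mathbf 1\mathbf 1^\top+(1-\rho)I$ with $0<\rho<1$, and define

$$
\theta_k=\rho^{k-1}\Bigl(2-\frac{1-\rho^k}{k(1-\rho)}\Bigr).
$$

**Proposition 4.1.** *Let $\gamma>1$. For every $\ell\ge1$, in probability, $\hat\lambda_{1+\ell}\to(1-\rho)(1+\sqrt\gamma)^2$ and*

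$$
\hat\lambda_{n-\ell}\to\begin{cases}(1-\rho)(1-\theta_{\ell+2})(\gamma-1/\theta_{\ell+2}),&\gamma>\theta_{\ell+2}^{-2},\\[2pt](1-\rho)(\sqrt\gamma-1)^2,&\gamma\le\theta_{\ell+2}^{-2}.\end{cases}
$$

*Proof.* Here $s=r=1$, so $A=0$ and there are no upper phantoms. Put $\sigma^2=1-\rho$. Below the bulk, $T(x)$ is diagonal with entries $\gamma\sigma^2\theta_k/(\sigma^2-t)$ for $k\ge3$.

These entries decrease in $k$. Indeed, $a_k=k^{-1}\sum_{i=0}^{k-1}\rho^i$ satisfies $a_k\le1$ and $a_{k+1}\ge\rho a_k$, which gives $\theta_k-\theta_{k+1}\ge\rho^{k-1}(1-\rho)^2$.

The entry with index $k$ exceeds one exactly when $t>\sigma^2(1-\gamma\theta_k)$. This is compatible with $t<t_-=\sigma^2(1-\sqrt\gamma)$ exactly when $\gamma\theta_k^2>1$. Finally,

$$
\varphi\bigl(\sigma^2(1-\gamma\theta_k)\bigr)=\sigma^2(1-\theta_k)(\gamma-1/\theta_k).\qquad∎
$$

The table lists the values of $\gamma$ at which the first three eigenvalues detach, computed from the formula.

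| $\rho$ | first | second | third |
|---|---|---|---|
| 0.3 | 52.3 | 506 | 5182 |
| 0.5 | 7.97 | 27.3 | 98.5 |
| 0.8 | 1.73 | 2.40 | 3.38 |

For $\rho=0.8$ and $\gamma=10$, the smallest nonzero eigenvalue tends to $0.418$ for normal scores and to $0.935$ for the latent data.

### 4.2 Nearly collinear panels: phantoms far above the bulk

Let $r=1$, and let $\mu$ be the law of $\sqrt{1-\delta\tau}$, where $\tau$ has a law $\pi$ with compact support in $(0,\infty)$. Small $\delta$ means that the factor explains almost all of the variance.

On the mean-zero functions in $L^2(\pi)$, Frullani's integral gives

$$
-\iint\log(\tau+\tau')\,u(\tau)u(\tau')\,d\pi\,d\pi=\int_0^\infty\Bigl(\int e^{-z\tau}u\,d\pi\Bigr)^2\frac{dz}z .
$$

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of this form, extended by zeros. By uniqueness of Laplace transforms, $\kappa_\ell>0$ whenever $\pi$ has more than $\ell$ support points.

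**Proposition 4.2.** *As $\delta\downarrow0$, we have $\lambda_+=O(\delta)$, while $\Lambda^+_\ell\to\gamma\kappa_\ell$ in probability for every $\ell$.*

*Proof.* The bulk scales with $\sigma^2=\delta\tau$, so $\lambda_+=O(\delta)$. Fix $x>0$. Then $t(x)\to x$. The bound $d_k\le2\sigma^2$, applied to each block of $D$, gives $\|D(x)\|=O(\delta)$.

Put $\chi_k(\tau)=(1-\delta\tau)^{k-1}-(1-\delta)^{k-1}$. Since $q_{k-1}=k^{-1/2}g_kb^{2k-1}$ and $\Pi_xb=0$, we have $\Pi_xq_{k-1}=k^{-1/2}g_k\Pi_x(b\chi_k)$. So $A(x)$ has the same nonzero eigenvalues as $\Pi_x\mathcal K\Pi_x$, where $\mathcal K$ is the integral operator on $L^2(\mu_x)$ with kernel

$$
bb'\sum_{k\ge3}\frac{g_k^2}k\,\chi_k(\tau)\chi_k(\tau').
$$

Uniformly on $\operatorname{supp}\pi$, we have $|\chi_k|\le Ck\delta e^{-k\delta/C}$. The sum therefore has variance $O(\delta)$. Its mean is a Riemann sum that converges boundedly to

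$$
\int_0^\infty(e^{-z\tau}-e^{-z})(e^{-z\tau'}-e^{-z})\frac{dz}z=\log\frac{(1+\tau)(1+\tau')}{2(\tau+\tau')} .
$$

Thus the kernel converges in $L^2(\pi\otimes\pi)$, in probability.

In the variable $\tau$, we have $b\to1$ and $d\mu_x/d\pi\to\gamma/x$ uniformly. So $\Pi_x$ tends to the centering projection, which removes every term of the limiting kernel except $-\log(\tau+\tau')$. Hence $\lambda_\ell(T(x))\to\gamma\kappa_\ell/x$ in probability.

By Stages D and E of the proof of Theorem 3.6, $\{x>\lambda_+:\lambda_\ell(T(x))>1\}$ is empty or an interval starting at $\lambda_+$. The claim follows. ∎

If $\pi$ has infinite support and $\delta$ is small enough, any prescribed number of phantoms therefore exceed any prescribed multiple of the bulk edge, with limiting probability close to one. For equal masses at two points,

$$
\kappa_1=\frac14\log\frac{(\tau_1+\tau_2)^2}{4\tau_1\tau_2}.
$$

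## 5 Discussion and Conclusion

With pervasive factors, normal scores can have outliers that the latent Gaussian sample does not have. Below the bulk they occur even under equicorrelation. Above the bulk they require heterogeneous loadings, and their locations remain random in the limit. A procedure that treats every upper outlier of $\widehat S_n$ as a population spike, such as the factor-augmented shrinkage suggested by Karamikabir and Arashi (2026), can therefore fit directions created by ranking. Theorem 3.8 supplies an input for which the Gaussian formulas are valid.

The theory also shows when the upper phantoms can be ignored. For $r=1$, $\gamma=1$ and $\rho_*=1/2$, condition (14) reads $g_3^2/48+g_4^2/256+\cdots\le1$, which fails with minute probability. They matter mainly when the common factors explain most of the variance.

Three questions remain open. First, we have no rate in $n$ and report no simulations. This is most relevant to Proposition 4.2, where $n\to\infty$ before $\delta\downarrow0$, and to the choice of $K_n$. Second, the limit law is proved only for diagonal $\Psi$, although the expansion and the correction allow correlated noise. Third, our rows are independent. Positive serial correlation in a factor inflates the variances of its Hermite moments, so we conjecture that persistent factors make upper phantoms more frequent.
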